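# TOMBOLA: Certifying Batches of Differential Privacy Noise at the Optimal Rate from Random Linear Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who claims differential privacy (DP) can prove in zero knowledge that its noise has the promised distribution. Existing protocols run a sampler inside the proof for every noise value, and their cost per value grows with the statistical security parameter $\lambda$. We determine what this task inherently costs for large batches.

We work in the ideal model behind VOLE-based proofs. Random XOR-homomorphic commitments and the verifier's public coins need no communication, and we count the bits sent by the prover. For every fixed distribution $\mathcal D$ on bit strings, the optimal amortized cost is exactly $d-H(\mathcal D)$ bits per sample. Here $d$ is the affine dimension of the support and $H$ is Shannon entropy. The lower bound holds even for a trusted prover, so certification is asymptotically free.

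For Gaussian and Laplace noise of any scale $\sigma\ge1$, written in binary, the optimal costs are $\frac12\log_2\lambda\pm O(1)$ and $\log_2\lambda\pm O(1)$ bits per sample. These bounds hold for batch sizes between $\mathrm{poly}(\lambda,\log\sigma)$ and $2^{\lambda/2}$. They do not depend on the precision of the noise, and they are attained with constantly many field operations per output bit.

Our main tool certifies only the histogram of a batch and lets the verifier shuffle the commitments in public.

## 1 Introduction

Differential privacy [DMNS06] protects individuals by perturbing the statistics computed from their data. The perturbation has to stay secret, so outsiders cannot simply inspect it, and a curator who wants accurate answers is tempted to shrink it. Certified DP [BC23, BGKW24, STC+24] asks the curator to commit to its noise and prove that the noise is correctly distributed.

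This proof can be expensive. Private training needs one noise value per model parameter per step, which easily amounts to hundreds of millions of values. NOISETTE, by Pang et al. [PGL+26], gives a general solution using commitments based on vector oblivious linear evaluation (VOLE) [YSWW21]. For each sample, the parties toss secret coins and the prover certifies a lookup in a table of the cumulative distribution function (CDF). Three issues remain.

- *Every sample pays for security.* To produce $N$ samples with error $2^{-\lambda}$, a lookup commits to $\Theta(\lambda+\log N)$ bits per sample, even when the noise is a single bit.
- *Every sample pays for precision.* A succinct proof [GKR08] can compress the evidence that a sampler ran correctly. Committing to a $w$-bit output in the usual way still takes $w$ bits.
- *The optimum is unknown.* To our knowledge, no matching upper and lower bounds were known for the communication needed to certify noise.

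### 1.1 Contributions

We give a family of protocols, TOMBOLA, together with matching lower bounds. All results are unconditional in the commitment model of § 2. Table 1 compares them with earlier approaches.

**Certification by Shuffling.** For a distribution with $M$ atoms and $N\ge\kappa\max(M,\kappa)$, where $\kappa=\Theta(\lambda+\log N)$, we certify $N$ samples of at most $\kappa$ bits each while running only $M$ samplers inside the proof (Theorem 1). The prover may create the commitments by any method that keeps them secret, and it never proves that it followed this method.

**The Exact Rate.** For every fixed distribution, $d-H(\mathcal D)+o(1)$ bits and $d+o(1)$ commitments per sample are necessary and simultaneously sufficient, as $\lambda,N\to\infty$ with $\lambda\le N^{1/3}$ (Corollary 2). The rate is the relative entropy of $\mathcal D$ from the uniform distribution on its affine hull. For example, a certified coin of bias $1/3$ costs about $0.082$ bits.

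**Cost Independent of Precision.** In sufficiently large batches, a unimodal $w$-bit distribution with a small CDF circuit costs at most $w-H_\infty(\mathcal D)+9$ bits and $O(w)$ operations per sample (Theorem 3). For Gaussian and Laplace noise, this number of bits is optimal up to an additive constant (Corollary 3).

| Method | Noise | Bits | Commitments |
|---|---|---|---|
| Circuit of [CsU19] | biased coin | $O(\log\kappa)$ | $O(\log\kappa)$ |
| NOISETTE-BASE [PGL+26] | any table | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| Sampler with [GKR08] | low-depth sampler | $w+o(1)$ | $w$ plus sampler's coins |
| **Corollary 2** | any fixed $\mathcal D$ | $d-H(\mathcal D)\pm o(1)$ | $d\pm o(1)$ |
| **Corollary 3** | Gaussian | $\frac12\log\lambda\pm O(1)$ | $O(w)$ |
| **Corollary 3** | Laplace | $\log\lambda\pm O(1)$ | $O(w)$ |

Table 1: Amortized cost per $w$-bit sample in large batches. Entries with $\pm$ are both upper and lower bounds.

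The results are asymptotic, and we report no implementation. The lower bounds concern protocols that use random commitments as a black box.

## 2 Background

**Notation.** Logarithms are base two, and distance means total variation distance. We write $H$ for Shannon entropy and $H_\infty(\mathcal D)=-\log\max_x\mathcal D(x)$. A distribution on integers is *unimodal* if its probabilities are nondecreasing up to some point and nonincreasing afterwards.

Let $\kappa=C(\lambda+\lceil\log N\rceil)$ and $\mathbb K=\mathbb F_{2^\kappa}$. An error is *tiny* if it is at most $(N\kappa)^{O(1)}2^{-\kappa}$, with an absolute exponent. We take the constant $C$ large enough that the tiny total error of each protocol is below $2^{-\lambda}$. The proofs also work for larger $\kappa$, so we keep the same $\kappa$ when splitting $N$ into batches. We use the Chernoff bound $\Pr[X\ge t]\le2^{-t}$, valid for binomial $X$ and $t\ge6\,\mathbb EX$.

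**Commitments.** The prover $\mathcal P$ and verifier $\mathcal V$ share the functionality in Figure 1. A string of $\kappa$ committed bits is also a committed element of $\mathbb K$.

> **Functionality $\mathcal F_{\mathsf{com}}$**
>
> **Random.** Store a uniform bit, reveal it to $\mathcal P$, and give both parties a handle. A corrupt $\mathcal P$ chooses the bit.
>
> **Affine.** Give both parties a handle to an agreed affine function of stored bits.
>
> **Check.** For an agreed list of polynomials of degree at most two over $\mathbb K$ in the stored bits, tell $\mathcal V$ whether all of them vanish.

Figure 1: Random linear commitments with quadratic checks.

We measure three expected costs of an honest execution:

- *bits* sent by $\mathcal P$, in self-delimiting messages;
- *commitments*, meaning calls to Random;
- *operations* by either party, in $\mathbb K$ or on $\kappa$-bit words, with public tables precomputed.

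A Check is charged $\Theta(\kappa)$ bits and commitments, plus operations proportional to the size of its formulas. QuickSilver [YSWW21] realizes this interface at these costs, with one VOLE correlation per commitment. Under standard assumptions, such correlations can be generated with sublinear communication [BCG+19]. Our verifier sends only public coins. We do not charge for them, since they can be expanded from seeds with a random oracle, as in [PGL+26].

Three standard operations follow from Figure 1. To commit to a bit $x$ *directly*, $\mathcal P$ obtains a fresh random bit $r$ and sends $x\oplus r$. To obtain *joint coins*, the parties call Random, and $\mathcal V$ then sends a uniform mask that is added to the result. Joint coins are uniform if either party is honest, and they are hidden from $\mathcal V$ if $\mathcal P$ is honest. To evaluate a *Boolean circuit*, $\mathcal P$ commits directly to its wires and the parties run one Check.

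**Multiset Equality.** The following test combines known tools.

**Lemma 1.** *Let $n\le N^{O(1)}$. Equality of two products of at most $n$ committed elements of $\mathbb K$ can be tested with $O(\kappa\log^2n)$ bits and commitments, $O(n+\kappa\log^2n)$ operations, and $O(\log^2n)$ rounds. Equality of two multisets of $n$ committed $w$-bit strings takes $O(nw)$ further operations. False claims pass with tiny probability. True claims always pass, and every bit that the honest prover sends is uniform and independent of the inputs.*

*Proof.* The protocol for binary multiplication trees [GKR08, Tha13] is public-coin and perfectly complete. It has $O(\log^2n)$ rounds and field elements, $O(n)$ operations, and soundness error $O(\log^2n)/|\mathbb K|$. Its verifier tests equations of degree at most two in the prover's messages and in one public linear combination of the inputs. Following [CD98], $\mathcal P$ commits to the product and to its messages directly, and the tests become one Check.

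For multisets, $\mathcal V$ picks $\alpha\in\mathbb K^{w+1}$ and the parties compare the products of
$$\varphi(z)=\alpha_0+\textstyle\sum_{b=1}^w\alpha_bz_b,$$
as in [Nef01]. By unique factorization, different multisets give different polynomials of degree $n$ in $\alpha$. These agree with probability at most $n/|\mathbb K|$. ∎

**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$ for all neighboring $X,X'$ and all sets $E$.

## 3 Overview

Suppose that a curator needs a million secret coins of bias $1/3$. Such a sequence is a binomial number of ones, placed in uniformly random positions. The parties can toss secret coins for this one number. The curator then commits to any string with that many ones, and the auditor announces a random reordering of the commitments.

If the auditor is honest, its permutation erases the curator's choice of positions. If the curator is honest, the positions were already uniform and hidden, and a public permutation keeps them so. In neither case is a sampler run for an individual coin.

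The curator's freedom also saves communication. It already holds commitments to many uniform bits, and it can choose its string so that few bits are needed to turn them into commitments to that string.

**Threat Model.** As in [PGL+26], either party may be malicious, but the two do not collude. A prover can always abort after seeing its noise. The next definition, in the spirit of random variable commitments [BGKW24], says that it can do nothing more.

**Definition 1 (Certified Sampler).** *A protocol that ends with handles to $z=(z_1,\dots,z_N)$, or aborts with $z=\bot$, is a certified sampler for $\mathcal D$ if the following hold against unbounded adversaries.*

- *Completeness. An honest execution aborts with probability at most $2^{-\lambda}$.*
- *Soundness. For every prover and every set $E$ of outputs, $\Pr[\mathcal V\text{ accepts and }z\in E]\le\mathcal D^N(E)+2^{-\lambda}$.*
- *Secrecy. For every verifier, with view $T$, the pair $(T,z)$ is within $2^{-\lambda}$ of $(T,z')$. Here $z'$ is a fresh draw from $\mathcal D^N$, replaced by $\bot$ on abort.*

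In § 4 we treat distributions with few atoms, and in § 5 we allow arbitrary precision. The lower bounds are in § 6.

## 4 Certifying Discrete Noise by Shuffling

In this section $\mathcal D$ has $M$ atoms in $\{0,1\}^w$, with $w\le\kappa$.

### 4.1 Sampling the Histogram

The entries of a multinomial histogram are dependent, so we use Poissonization. Set $\mu=N+2\sqrt{\kappa N}$ and draw independent counts $n_x\sim\mathrm{Poisson}(\mu\mathcal D(x))$. Given their sum $n$, these counts are distributed as the histogram of $n$ independent samples. We certify each count with a single CDF lookup.

**Lemma 2.** *For a distribution with $L$ atoms of at most $\kappa$ bits, there is a protocol with all three costs $O(L+\kappa)$ whose accepted output is a fixed function of fresh joint coins. On uniform coins, this function is within $O(L2^{-\kappa})$ of the distribution. The prover uses only direct commitments and Checks.*

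### 4.2 Protocol Design

We leave the way of committing to the samples as a parameter.

**Definition 2 (Commitment Procedure).** *A commitment procedure takes secret counts with public sum $n$. Only $\mathcal P$ sends messages, and the parties end with handles to a pool of $n$ strings. The procedure is valid for $\mathcal D$ if, on multinomial counts and up to tiny distance, the pool has law $\mathcal D^n$, has the given counts, and is independent of the messages.*

The simplest valid procedure arranges the multiset in uniformly random order and commits to it directly.

> **Protocol $\Pi_{\mathsf{shuffle}}$**
>
> 1. Using Lemma 2, sample committed counts $n_x$ from the Poisson distributions above, each truncated to lose mass at most $2^{-\kappa}$.
> 2. $\mathcal P$ announces $n=\sum_xn_x$ and proves it with an addition circuit. Abort unless $N\le n\le N+5\sqrt{\kappa N}$.
> 3. Run the commitment procedure to obtain a pool $p_1,\dots,p_n$.
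> 4. $\mathcal V$ picks $\varphi$ as in Lemma 1. With $n_{x,b}$ denoting bit $b$ of $n_x$, test
> $$\prod_{j=1}^n\varphi(p_j)=\prod_x\prod_b\Big(1+n_{x,b}\big(\varphi(x)^{2^b}-1\big)\Big).$$
> 5. $\mathcal V$ sends a uniform injection $\pi:[N]\to[n]$. $\mathcal P$ aborts if $\pi$ is not injective.
>
> **Output:** the handles of $z_i=p_{\pi(i)}$.

Figure 2: Certifying a histogram and shuffling the commitments.

The right side of Step 4 equals $\prod_x\varphi(x)^{n_x}$. Each of its factors is affine in a committed bit, so Lemma 1 applies.

**Security and Complexity Analysis.** Appendix A proves Lemma 2 and the next two statements.

**Theorem 1.** *Let $N\ge\kappa\max(M,\kappa)$. With any valid commitment procedure, $\Pi_{\mathsf{shuffle}}$ is a certified sampler for $\mathcal D$ with $O(\log^2N)$ rounds. Apart from Step 3, it uses $O(\sqrt{MN\kappa})$ bits and commitments, and $O(Nw)$ operations.*

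Adding the noise to a query needs almost no further communication.

**Corollary 1 (Certified Release).** *Let the integer vector $f(X)$ be committed in binary before sampling, and suppose that $f(X)+Z$ with $Z\sim\mathcal D^N$ is $(\varepsilon,\delta)$-DP. After any certified sampler, $y=f(X)+z$ can be released and verified with $O(\kappa)$ bits beyond $y$. Every prover satisfies*
$$\Pr[\mathcal V\text{ accepts and }y\in E]\le\Pr[f(X)+Z\in E]+2^{-\lambda}.$$
*With an honest prover, every verifier's view is $(\varepsilon,\delta+(1+e^\varepsilon)2^{-\lambda})$-DP.*

### 4.3 Committing with Fewer Bits

Soundness in Theorem 1 does not depend on what the prover does in Step 3. We may therefore use any coding method there, without expressing it as a circuit.

The first tool comes from coding for memories with stuck cells [KT74]. It sets $t$ secret positions of a random vector at the price of $t$ symbols.

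**Lemma 3.** *Identify $[n]$ with a subset of $\mathbb F_{2^m}$. Fix $W\subseteq[n]$ of size $t$ and targets $(s_j)_{j\in W}$. For uniform $r\in\mathbb F_{2^m}^n$, let $g$ be the polynomial of degree less than $t$ with $g(j)=s_j+r_j$ on $W$. Put $s_j=r_j+g(j)$ for $j\notin W$. Then $g$ and $(s_j)_{j\notin W}$ are jointly uniform.*

*Proof.* The map $r\mapsto(g,(s_j)_{j\notin W})$ is a bijection, with inverse $r_j=s_j+g(j)$. ∎

If $r$ is committed, then sending $g$ gives handles to all the $s_j$. It reveals nothing about their values or about $W$.

**Theorem 2.** *Fix a distribution $\mathcal D$ on bit strings of a fixed length, and let $d$ be the dimension over $\mathbb F_2$ of the affine hull of its support. For $N\to\infty$ and $\lambda\le N^{1/3}$, there is a certified sampler using $(d-H(\mathcal D)+o(1))N$ bits, $(d+o(1))N$ commitments, and $N^{1+o(1)}$ operations.*

The proof, in Appendix B, extracts almost all the entropy of each short block by a linear map. The extracted value can be taken from random commitments, except on a small secret set of blocks. Lemma 3 handles that set.

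When $\mathcal D$ varies with $\lambda$, we use a simpler procedure, also analyzed in Appendix B.

**Lemma 4.** *Suppose that under $\mathcal D$ each value of the last $v$ bits has probability at most $3\cdot2^{-v}$, where $2^v\le N$. There is a valid commitment procedure using $(w-v+6)n+O(2^v\kappa w)$ bits, and $O(nw)$ commitments and operations.*

## 5 Extension to Noise of Arbitrary Precision

A finely discretized Gaussian may have far more than $N$ atoms, and then its histogram is too large to sample. We shuffle only its leading bits. The remaining bits are uniform for most samples, and we correct the exceptions without revealing where they are.

### 5.1 Staircase Decomposition

Let $\mathcal D$ be unimodal on $\{0,\dots,2^w-1\}$, and let $\tau=\lfloor H_\infty(\mathcal D)\rfloor$. Choose $v\le\tau$ and put $\ell=\tau-v$. Write a value as $(a,b)$, where the *tail* $b$ is its last $\ell$ bits and the *head* $a$ is the rest. Define
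$$f_a=\min_b\mathcal D(a,b),\qquad\rho_a=\sum_b\big(\mathcal D(a,b)-f_a\big).$$

Let $Q$ be the law of a flag $e$ and a head $a$ given by $Q(0,a)=2^\ell f_a$ and $Q(1,a)=\rho_a$. To sample $\mathcal D$ exactly, draw $(e,a)\sim Q$. If $e=0$, take a uniform tail. If $e=1$, draw the tail from $R_a(b)=(\mathcal D(a,b)-f_a)/\rho_a$.

This is the classical split into rectangles and wedges [MMB64]. Unlike the staircase approximation of [PGL+26], it leaves the distribution unchanged.

**Lemma 5.** *Under $Q$, the flag is $1$ with probability at most $\eta=2^{1-v}$, and each value of the last $v$ bits of the head has probability at most $3\cdot2^{-v}$.*

*Suppose also that a circuit of size $S$ approximates the CDF of $\mathcal D$ within $2^{-\nu}$, where $\nu=\kappa+2w+5$. Then there is a tail circuit of size at most $\Gamma=\Theta(w(S+\nu^2))$ that takes $a$ and uniform coins. Using it in place of $R_a$ changes $\mathcal D$ by at most $2^{-\kappa}$. The bound $\Gamma$ does not depend on $v$.*

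### 5.2 Protocol Design

Figure 3 handles one batch of $N$ samples, with $t=\lceil6\eta N\rceil+\kappa$ and $m=\lceil\log(N+t)\rceil$.

> **Protocol $\Pi_{\mathsf{fine}}$**
>
> 1. Run $\Pi_{\mathsf{shuffle}}$ on $Q$ with the procedure of Lemma 4, obtaining $(e_j,a_j)_{j\le N}$. If $\ell=0$, output the heads and stop.
> 2. Append $t$ dummy positions with head $0$. $\mathcal P$ commits to their flags so that exactly $t$ flags in total equal $1$, and aborts if this is impossible. It also commits to a list $(j_i,a_i')_{i\le t}$. Test that this list enumerates $\{(j,a_j):e_j=1\}$.
> 3. For each $i\le t$, evaluate the tail circuit on $a_i'$ and fresh joint coins. Pad its output $b_i'$ with zeros to a multiple of $m$ bits.
> 4. For each $m$-bit slice, draw joint coins $r_1,\dots,r_{N+t}$. $\mathcal P$ sends the polynomial $g$ of Lemma 3 for $W=\{j_i\}$, with the slices of the $b_i'$ as targets. Define that slice of $b_j$ to be $r_j+g(j)$.
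> 5. Test that $(j_i,b_i')_{i\le t}$ enumerates $\{(j,b_j):e_j=1\}$.
>
> **Output:** the handles of $(a_j,b_j)_{j\le N}$, with the padding removed.

Figure 3: Certified sampling at arbitrary precision.

Steps 2 and 5 are instances of Lemma 1. The claim in Step 5 is equivalent to the multiset identity
$$\{(j,e_j,b_j)\}_j\uplus\{(j_i,0,b_i')\}_i=\{(j,0,b_j)\}_j\uplus\{(j_i,1,b_i')\}_i,$$
as one sees by separating the triples according to their middle entry. Step 2 is the same, with heads in place of tails.

### 5.3 Security and Complexity Analysis

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal D$ be unimodal on $\{0,\dots,2^w-1\}$, and let a circuit of size $S$ approximate its CDF within $2^{-\kappa-2w-5}$. If*
$$N\ge2^{\,w-H_\infty(\mathcal D)}(S\kappa w)^{c_0},$$
*then $\mathcal D$ has a certified sampler using at most $w-H_\infty(\mathcal D)+9$ bits and $O(w)$ commitments and operations per sample.*

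The proof is in Appendix C. The key point for soundness is that the $t$ certified targets determine $g$, so the prover has no choice in Step 4.

## 6 Optimality

Call $\mathcal D$ *$(d,\beta)$-spanning* if there is a $d$-dimensional subspace $A\subseteq\mathbb F_2^w$ with the following property. Every linear functional that does not vanish on $A$ takes each of its two values with probability at least $\beta$ under $\mathcal D$.

**Theorem 4.** *Let $\mathcal D$ be $(d,\beta)$-spanning with $0<\beta\le1$, and put $\zeta=w2^{-\lambda}/\beta$. Consider any protocol over $\mathcal F_{\mathsf{com}}$ that is complete and is secret against the honest verifier. It uses at least $N(d-2\zeta)$ commitments and at least $N(d-H(\mathcal D)-4\zeta)-1$ bits.*

Soundness is not assumed, so the bound applies to a trusted prover too. The proof is in Appendix D.

A fixed distribution is $(d,\beta)$-spanning with $A$ the direction of its affine hull and $\beta$ its least nonzero probability. Theorems 2 and 4 therefore give the exact rate.

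**Corollary 2.** *Fix $\mathcal D$ as in Theorem 2, and let $\lambda,N\to\infty$ with $\lambda\le N^{1/3}$. Over $\mathcal F_{\mathsf{com}}$, the optimal costs per certified sample tend to $d-H(\mathcal D)$ bits and $d$ commitments. One protocol attains both.*

For $\sigma\ge1$, *Gaussian noise* is the law on $\mathbb Z$ proportional to $e^{-x^2/2\sigma^2}$, and *Laplace noise* is the law proportional to $e^{-|x|/\sigma}$. We also allow the continuous laws rounded to the nearest integer. A finer fixed-point grid simply corresponds to a larger $\sigma$.

We condition the noise on $[-2^{w-1},2^{w-1})$ and store it in binary with offset $2^{w-1}$. Here $w$ is least such that $2^{w-1}\ge\sigma\sqrt{2\kappa}$ in the Gaussian case, or $2^{w-1}\ge\sigma\kappa$ in the Laplace case. This truncation has tiny error.

**Corollary 3.** *There is a polynomial $q$ such that the following holds for $\sigma\ge1$ and $q(\lambda,\log\sigma)\le N\le2^{\lambda/2}$. Over $\mathcal F_{\mathsf{com}}$, the optimal number of bits per certified sample is $\frac12\log\lambda\pm O(1)$ for Gaussian noise and $\log\lambda\pm O(1)$ for Laplace noise. The constants are absolute, and the upper bounds use $O(w)$ commitments and operations per sample.*

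## 7 Related Work

**Certifying Differential Privacy.** Biswas and Cormode [BC23] and Bell et al. [BGKW24] certify binomial noise. Meisingseth, Rechberger and Schmid [MRS25] obtain random variable commitments for all efficiently samplable distributions. Certified training is studied in [STC+24], and Bell et al. [BTF+25] reduce the number of gradients and noise values that it needs. Our results reduce the price of each noise value.

The closest work is NOISETTE [PGL+26]. It supplies our problem and threat model, and Lemma 2 is a one-sample version of its CDF lookup. An early relative of our shuffle is the cryptographic randomized response of Ambainis, Jakobsson and Lipmaa [AJL04]. There, one party prepares a list of certified composition and the other selects one entry. Making the composition random and secret lets us keep almost the whole list as independent samples.

**Oblivious Sampling.** Work on secure computation has produced small sampling circuits [DKM+06, CsU19, WYF+23], which can be evaluated inside a proof. A succinct proof could also be applied to a coding procedure that commits to the noise. The shuffle lets that procedure run outside the proof altogether.

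**Coding and Channel Simulation.** Lemma 3 is coding for defective cells [KT74], also known as writing on wet paper [FGLS05]. Sending the index of an accepted proposal, as in Lemma 4, is standard in channel simulation [HJMR10]. Rates given by relative entropy are familiar from that area [Cuf13]. Our contribution is to identify this rate for committed noise and to attain it efficiently against a malicious party.

## 8 Conclusion

With random linear commitments, a large batch of certified noise needs asymptotically no more communication than a batch committed by a trusted curator. For a fixed distribution, the cost is exactly its entropy deficit within its affine hull. For Gaussian and Laplace noise, it is logarithmic in the security parameter and independent of the precision. It remains open to find the additive constants in Corollary 3 and the optimal cost for small batches.

## A Proof of Theorem 1

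*Proof of Lemma 2.* Scale and round the CDF to integers $0=\theta_0\le\dots\le\theta_L=2^{\kappa-1}$. Let $u$ consist of $\kappa-1$ joint coins. The prover commits to $c_i=\mathbf 1[u\ge\theta_i]$, where $c_0=1$ and $c_L=0$ are public. The equations $c_{i+1}(1+c_i)=0$ force $c_i+c_{i+1}$ to be the indicator of a single index $i^*$.

The prover then commits to $\theta_{i^*}$, $\theta_{i^*+1}$ and the corresponding atom. Each of these is verified by one $\mathbb K$-linear equation with $L$ terms. Finally, a circuit of size $O(\kappa)$ checks that $\theta_{i^*}\le u<\theta_{i^*+1}$, which determines $i^*$. Rounding changes each probability by $O(2^{-\kappa})$. ∎

*Proof of Theorem 1.*

**Cost.** By Poisson tail bounds, the table for $n_x$ needs $L_x=O(\sqrt{\mu\mathcal D(x)\kappa}+\kappa)$ entries. Cauchy–Schwarz and $M\kappa\le N$ give $\sum_xL_x=O(\sqrt{MN\kappa})$. Step 2 costs $O(M\log N+\kappa)$. Step 4 has $O(N)$ factors, so it takes $O(Nw)$ operations and $O(\kappa\log^2N)$ bits and commitments. The latter is $O(\sqrt{\kappa N})$ because $\kappa\le\sqrt N$.

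**Completeness.** The counts are within tiny distance of independent Poisson variables. A $\mathrm{Poisson}(\mu)$ variable leaves the range in Step 2 with probability at most $2e^{-\kappa}$. By validity, the pool has the right histogram except with tiny probability, and then Step 4 passes.

**Soundness.** Fix any prover. We draw all of the verifier's coins even if the prover aborts. The joint coins of Step 1 are uniform, so they define counts $(n_x)$ within tiny distance of the Poisson counts. In an accepting execution, these are the committed counts.

Let $p^\circ$ be the committed pool if it has histogram $(n_x)$. Otherwise, let $p^\circ$ be the sorted list with that histogram. The pool is fixed before $\varphi$ is chosen. By the proof of Lemma 1, the verifier accepts a pool different from $p^\circ$ with tiny probability.

Given $n\ge N$, the injection $\pi$ is independent of $p^\circ$. Hence $(p^\circ_{\pi(i)})_i$ is an ordered sample without replacement from the multiset, whichever order the prover chose. For multinomial counts, such a sample has law exactly $\mathcal D^N$. So the probability of accepting with $z\in E$ exceeds $\mathcal D^N(E)$ by at most a tiny amount.

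**Secrecy.** Fix any verifier. The joint coins are independent of its masks. Every direct commitment is padded with a fresh uniform bit, and every Check on a correct pool succeeds. Up to tiny distance, its view can therefore be generated from $n$ and the messages of Step 3.

Given $n$, validity says that the pool has law $\mathcal D^n$ and is independent of those messages, again up to tiny distance. The injection $\pi$ is determined by the view, and any $N$ distinct entries of the pool have law $\mathcal D^N$. ∎

*Proof of Corollary 1.* Extend all numbers to a common width. Once $y$ is public, the carry bits of each addition are the affine functions $c_i=y_i+f_i+z_i$ over $\mathbb F_2$. The sum is correct exactly when $c_0=0$ and $c_{i+1}=f_iz_i+f_ic_i+z_ic_i$ for all $i$. One Check verifies these equations for all coordinates.

The inequality now follows from soundness. By secrecy, the view is within $2^{-\lambda}$ of a post-processing of $f(X)+Z$. Applying this on both neighboring datasets gives the DP bound. ∎

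## B Proof of Theorem 2

The case $H=H(\mathcal D)=0$ is trivial, so assume $H>0$. Affine maps need no bits or commitments, so we may take $\mathcal D$ to live on $\mathbb F_2^d$. By Theorem 1, it suffices to give a valid commitment procedure with the stated costs for $n=(1+o(1))N$. Constants in this proof may depend on $\mathcal D$.

**Hashing a row.** Put $k=\lceil\sqrt{2\log n/H}\rceil$ and $m_0=\lfloor kH-k^{3/4}\rfloor$. A *row* consists of $k$ independent samples, and its *type* $y$ is its empirical distribution. Given its type, a row is uniform on a set of size at least $(k+1)^{-M}2^{kH(y)}$.

By Hoeffding's inequality, $\|y-\mathcal D\|_\infty\le k^{-1/3}$ except with probability $e^{-\Omega(k^{1/3})}$. For such types, the set has size at least $2^{kH-O(k^{2/3})}$.

The leftover hash lemma [ILL89] states that a random Toeplitz map to $m_0$ bits sends the uniform law on a set $B$ to a law at expected distance at most $\sqrt{2^{m_0}/|B|}$ from uniform. For a linear map $h_0$, let $\epsilon(y)$ be the distance from uniform of $h_0(\text{row})$ given type $y$. By averaging, we can fix a Toeplitz map $h_0$ with
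$$\mathbb E\,\epsilon(y)\le e^{-\Omega(k^{1/3})}.$$

**Hashing a block.** A *block* consists of $k$ rows $Z_1,\dots,Z_k$, with types $\mathbf y=(y_1,\dots,y_k)$. Put $m=(k-1)m_0=(H-o(1))k^2$ and
$$h(Z)=\big(h_0(Z_i)+h_0(Z_k)\big)_{i<k}\in\mathbb F_2^m.$$

Let $\psi_i(a)=\min\{1,\,2^{m_0}\Pr[h_0(Z_i)=a\mid y_i]\}$. Its mean over uniform $a$ is $1-\epsilon(y_i)$. Conditioning on $a=h_0(Z_k)$ gives, for *every* $s$,
$$2^m\Pr[h(Z)=s\mid\mathbf y]\ \ge\ \mathbb E_a\Big[\psi_k(a)\prod_{i<k}\psi_i(s_i+a)\Big]\ \ge\ \alpha(\mathbf y),\tag{1}$$
where $\alpha(\mathbf y)=\max\{0,1-\sum_i\epsilon(y_i)\}$. The last step uses $\prod x_i\ge1-\sum(1-x_i)$ on $[0,1]$.

We have $\gamma:=\mathbb E[1-\alpha(\mathbf y)]\le ke^{-\Omega(k^{1/3})}=o(1)$. In particular, (1) shows that $h$ is onto. Extend it to an invertible linear map $(h,h')$ on $k^2d$ bits.

**The procedure.** Let $J=\lfloor n/k^2\rfloor$ and $t=\lceil6\gamma J\rceil+\kappa$. For large $N$ we have $t\le J\le2^m$. The prover proceeds as follows.

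1. Arrange the multiset uniformly at random, and cut it into $J$ blocks and a remainder. Record the types $\mathbf y_j$ and the hash $s_j$ of each block.
2. Independently declare each block *free* with probability $\alpha(\mathbf y_j)2^{-m}/\Pr[h(Z)=s_j\mid\mathbf y_j]$. By (1), this is at most one.
3. Let $W$ consist of the blocks that are not free, padded to size $t$ with the first free blocks. Abort if more than $t$ blocks are not free.
4. Apply Lemma 3 to fresh random commitments, with targets $(s_j)_{j\in W}$, and send $g$. This replaces the values $s_j$ for $j\notin W$.
5. Redraw each block conditioned on its types $\mathbf y_j$ and its current hash $s_j$. Commit directly to its image under $h'$, and commit directly to the remainder.

Inverting $(h,h')$ gives handles to the pool.

**Validity.** On multinomial counts, the initial arrangement has law $\mathcal D^n$. Each block is then independently not free with probability $\gamma$, so Step 3 aborts with probability at most $2^{-\kappa}$.

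Given its types, a block is free and has hash $s$ with probability $\alpha(\mathbf y)2^{-m}$, which does not depend on $s$. So, given all types, all declarations and the hashes in $W$, the other hashes are independent and uniform. By Lemma 3, Step 4 preserves their joint law and makes $g$ independent of them all.

Step 5 therefore produces a pool with law $\mathcal D^n$ that is independent of the messages, up to the abort probability. No row changes its type, so the histogram is preserved.

**Cost.** The procedure uses exactly $nd$ commitments. The number of bits is
$$J(k^2d-m)+tm+O(k^2)=(d-H+o(1))n.$$
All conditional probabilities and conditional draws can be computed by enumerating $a$ and then single rows. This takes $2^{O(k)}=N^{o(1)}$ operations per block. Interpolating and evaluating $g$ takes quasi-linear time. ∎

*Proof of Lemma 4.* The prover draws from its multiset without replacement, one element at a time. Let $q$ be the law of the last $v$ bits of a uniform remaining element. While at least $2^v\kappa$ elements remain, it does the following.

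1. Abort if $\max q>6\cdot2^{-v}$.
2. Obtain $v$ random committed bits $r$, and accept them with probability $2^vq(r)/6$. Announce the decision in one bit, and repeat until some $r$ is accepted.
3. Remove a uniform remaining element ending in $r$, and commit directly to its other $w-v$ bits.

The last elements are committed directly, in uniformly random order.

Each trial succeeds with probability exactly $1/6$. The accepted string has law $q$, independently of the number of trials. Until an abort, the process thus coincides with a uniform arrangement accompanied by independent messages.

On multinomial counts, every suffix of a uniform arrangement consists of independent samples from $\mathcal D$. For a suffix of length at least $2^v\kappa$, a Chernoff bound shows that a given ending has frequency above $6\cdot2^{-v}$ with probability at most $e^{-\kappa}$. The abort probability is therefore at most $n2^ve^{-\kappa}$. There are six trials per element in expectation, which gives the costs. ∎

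## C Proof of Theorem 3

*Proof of Lemma 5.* All probabilities under $\mathcal D$ are at most $2^{-\tau}$. By unimodality,
$$\sum_a\big(\max_b\mathcal D(a,b)-f_a\big)\le2\cdot2^{-\tau}.$$
Hence $\sum_a\rho_a\le2^{\ell+1-\tau}=\eta$.

Next, consider a residue class modulo $2^\tau$. On each side of the mode, discard its member closest to the mode. Every other member has probability at most the average of $\mathcal D$ over the $2^\tau$ preceding values in the direction of the mode. These intervals are disjoint, so the class has mass at most $3\cdot2^{-\tau}$. Fixing the last $v$ bits of the head allows $2^\ell$ classes, of total mass at most $3\cdot2^{-v}$.

For the circuit, put $G_a(b)=\sum_{b'\le b}(\mathcal D(a,b')-f_a)$. By unimodality, $f_a$ is attained at $b=0$ or at $b=2^\ell-1$. Thus constantly many CDF evaluations and one multiplication give $G_a(b)$ within $\theta=2^{w+2-\nu}$. The same holds for $\rho_a=G_a(2^\ell-1)$.

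For uniform $u\in[0,1)$, the least $b$ with $G_a(b)>u\rho_a$ has law $R_a$. The circuit finds this $b$ by binary search, using the approximations and the first $\nu$ bits of $u$. Its size is $O(w(S+\nu^2))$.

The search can err only if $|G_a(b)-u\rho_a|\le3\theta$ for some $b$, which has probability at most $6\theta2^\ell/\rho_a$. Weighting by $\rho_a$ and summing over heads bounds the total error by $6\theta2^w\le2^{-\kappa}$. ∎

*Proof of Theorem 3.* Let $\mathcal D'$ be the distribution obtained with the tail circuit. By Lemma 5, it suffices to certify $\mathcal D'$.

Take $\Gamma\ge w\nu^2$, and set
$$v=\min\{\tau,\lceil\log(C_1\Gamma)\rceil\},\qquad N_0=\big\lceil C_2\,2^{w-H_\infty(\mathcal D)}\Gamma^3\big\rceil.$$
We choose the constant $C_1$ large, then $C_2$ large, and then $c_0$ so that $N\ge N_0$. Split the samples into batches of size between $N_0$ and $2N_0$, and run $\Pi_{\mathsf{fine}}$ on them one after another. The guarantees below hold conditioned on any earlier history, so the errors add. From now on, $N$ is the size of one batch.

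**Cost.** The law $Q$ has at most $M=2^{1+w-\tau+v}=O(C_12^{w-H_\infty(\mathcal D)}\Gamma)$ atoms. Theorem 1 and Lemma 4 therefore apply. Step 1 sends
$$(w-\tau+7)N+O\big(\sqrt{MN\kappa}+2^v\kappa\log M\big)$$
bits, and the last term is at most $N/2$ for large $C_2$.

The other steps run only if $\ell>0$. In that case $2^v\ge C_1\Gamma$, so $t=O(N/(C_1\Gamma)+\kappa)$. Also $\log\Gamma\le v\le w$, so $m=O(w)$. Steps 2–5 send $O(t\Gamma+\kappa\log^2N)\le N/2$ bits. Since $\tau>H_\infty(\mathcal D)-1$, the total is at most $(w-H_\infty(\mathcal D)+9)N$.

The shuffle, the tail circuits, the joint coins and the multiset tests use $O(Nw)$ commitments and operations. Fast interpolation and the additive FFT of [LCH14] find each $g$ and evaluate it at all positions in $O(tm^3+Nm)=O(Nm)$ operations. There are $\lceil\ell/m\rceil$ slices, so this is $O(Nw)$ in total.

**Completeness.** Under $Q^N$, more than $t$ flags equal $1$ with probability at most $2^{-\kappa}$. Otherwise, the honest prover passes Steps 2–5.

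**Soundness.** Condition on the history through an accepting Step 1. The inputs to each later multiset test are fixed before its challenge. Up to tiny error, we may therefore assume that false claims are rejected.

After Step 2, the committed list enumerates a fixed set $W$ of exactly $t$ flagged positions, with their correct heads. The coins of Step 3 are drawn afterwards. The only values $b_i'$ that can be accepted are thus independent outputs of the tail circuit on those heads.

The coins of Step 4 are uniform and independent of everything before them. For each slice, only one polynomial of degree less than $t$ can pass Step 5, namely that of Lemma 3. By that lemma, the tails it defines outside $W$ are independent and uniform.

So the only acceptable output has the conditional law of $(\mathcal D')^N$ given the flags and heads. Write $P_E(e,a)\in[0,1]$ for the conditional probability of a set $E$. Soundness of Step 1 bounds the probability of accepting an output in $E$ by $\mathbb E_{Q^N}P_E=(\mathcal D')^N(E)$, up to tiny error.

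**Secrecy.** After Step 1, the flags and heads are independent of the view, up to tiny error. Steps 2, 3 and 5 show only padded bits and successful Checks. The joint coins of Steps 3 and 4 are independent of the verifier's masks. By Lemma 3, the polynomials are uniform and independent of all flags, heads and tails. The output therefore has law $(\mathcal D')^N$ independently of the view, up to tiny error. ∎

## D Proof of Theorem 4

Consider an honest execution. Let $r$ be the uniform sequence from which Random takes its bits, let $T$ be the verifier's view, and let $L$ be the expected number of bits sent.

The verifier's coins are independent of $r$. Given those coins, $T$ is determined by the prover's messages and by the answers to Check, each of which is charged at least one bit. These form a prefix-free description of expected length at most $L$. Hence $I(r;T)\le L$.

**Entropy deficit.** Every handle is an affine function of $r$, and the verifier knows which one. Thus $z=B_Tr+b_T$ in an accepting execution. Let $U_T$ be the image of this affine map. On abort, put $U_T=\{\bot\}$ and $\dim U_T=0$.

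An affine map sends the uniform law to the uniform law on its image. Data processing for relative entropy therefore gives
$$L\ge I(r;T)=\mathbb E_T\,\mathrm{KL}\big(r|T\,\big\|\,\text{uniform}\big)\ge\mathbb E\dim U_T-H(z\mid T).\tag{2}$$
The number of commitments is also at least $\dim U_T$.

**Secrecy forces high dimension.** Suppose that an accepting view has $\dim U_T<Nd$. Then the direction of $U_T$ does not contain $A^N$. So some linear functional $\sum_i\chi_i(z_i)$ is constant on $U_T$, while some $\chi_i$ does not vanish on $A$.

Let $z'\sim\mathcal D^N$ be fresh, and condition on all its coordinates except the $i$-th. The spanning property gives $\Pr[z'\notin U_T]\ge\beta$. The real output always lies in $U_T$, so by secrecy such views have probability at most $2^{-\lambda}/\beta$. Together with completeness, this gives
$$\mathbb E\dim U_T\ge Nd\big(1-2^{-\lambda}-2^{-\lambda}/\beta\big)\ge N(d-2\zeta).$$
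This proves the bound on commitments.

**Output entropy.** By completeness and secrecy, $z$ is within $2^{1-\lambda}$ of $\mathcal D^N$. Fano's inequality gives
$$H(z\mid T)\le H(z)\le NH(\mathcal D)+2^{1-\lambda}Nw+1.$$
Substituting both estimates into (2) proves the bound on bits. ∎

*Proof of Corollary 3.* Since $N\le2^{\lambda/2}$, we have $\kappa=\Theta(\lambda)$. All the distributions considered are unimodal, with largest probability $\Theta(1/\sigma)$ and variance $O(\sigma^2)$. Hence both $H$ and $H_\infty$ equal $\log\sigma\pm O(1)$.

**Upper bound.** By the choice of $w$, the quantity $w-H_\infty$ is $\frac12\log\lambda+O(1)$ for Gaussian noise and $\log\lambda+O(1)$ for Laplace noise.

It remains to supply the CDF circuit. On the truncated range, the exponent of the density is $O(\kappa)$ in absolute value. On each side of zero, a Taylor polynomial of degree $O(\nu)$ therefore approximates the normalized density within $2^{-\nu-w-1}$. Its partial sums, or its integrals for rounded noise, are again polynomials of degree $O(\nu)$. Hard-wiring their coefficients to $\mathrm{poly}(\nu)$ bits gives a circuit of size $\mathrm{poly}(\kappa,w)$. Theorem 3 now applies for a suitable polynomial $q$.

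**Lower bound.** By enlarging $q$, we may assume that $\lambda\ge4$ and $w\le N$. Let $d$ be largest with $2^d\le\sigma\sqrt\lambda/2$ in the Gaussian case, or $2^d\le\sigma\lambda/4$ in the Laplace case.

Every integer in $[0,2^d)$ has probability $\Omega(2^{-\lambda/2}/\sigma)$. The encodings of these integers form a coset of the subspace $A$ spanned by the last $d$ bit positions. A functional that does not vanish on $A$ is balanced on this coset. Thus the noise is $(d,\beta)$-spanning with $\beta=\Omega(2^{-\lambda/2})$.

Since $w\le2^{\lambda/2}$, we have $\zeta=O(1)$. Theorem 4 gives at least $d-\log\sigma-O(1)$ bits per sample. This is $\frac12\log\lambda-O(1)$ for Gaussian noise and $\log\lambda-O(1)$ for Laplace noise. ∎
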